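# Resource Consumption without a Model: Constant-Factor Optimal Data-Driven Policies for Reversible Markov Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer who faces autocorrelated prices and a deadline can either build a stochastic model or apply a simple rule to recent data. We show that, when the market is driven by a hidden stationary reversible Markov process in continuous time, the model is worth only a constant factor in two basic problems. We assume nothing about the size of the state space or the rate of mixing. Our benchmark is the best online policy that knows the model and observes the hidden state.

For K-choice purchasing, we count how many of the K lowest prices a policy misses. Summed over all workloads K, a fixed threshold read from the preceding window misses at most 96 times as many as the benchmark in expectation.

For online packing with several resources, we assume smooth, non-degenerate requests and binding budgets. A pacing policy then has regret at most C(R\* + 1), where R\* is the regret of the benchmark. The constant C depends only on the number of resources and the regularity constants. We also characterize the order of R\*. Both guarantees fail without reversibility.

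**Keywords:** prophet inequality, autocorrelation, reversible Markov processes, online packing, instance optimality, data-driven optimization

## 1. Introduction

A cloud user who must finish a batch job by a deadline has to decide, hour by hour, whether the current spot prices are low enough. Amjad, Farias, Li and Shah (2017) reduced this to selecting K prices online. They argued that stochastic models of spot prices are too fragile to rely on, and proposed bidding a quantile of past prices instead. Two questions about that proposal motivate this paper.

**Does Recent History Suffice?** In their Data-Driven Prophet Model, history and future form a uniformly random split of one pool of prices. The future can be reordered arbitrarily, but its empirical distribution must match that of the history up to sampling error. In practice the history is the window just before the job starts. When prices are persistent, adjacent windows can differ by far more than sampling error, and the guarantee does not apply.

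**What Would a Model Have Been Worth?** With persistent prices, no online policy need come close to the prophet, who knows all prices in advance. The relevant comparison is then with a buyer who has modeled the market perfectly. One might expect that buyer to do far better, since persistence is what makes forecasting possible.

We answer both questions for reversible markets. We also treat general packing, a direction that Amjad et al. left open.

### 1.1. Our Contributions

**A Model with Unrestricted Persistence:** Prices are noisy functions of a hidden stationary reversible Markov process in continuous time. The process may mix arbitrarily slowly, or not at all. We compare policies, one process at a time, with *informed* policies that know the model and see the hidden state.

**Optimality of the Fixed Threshold:** Summed over workloads, the threshold policy of Amjad et al. misses at most 96 times as many of the prophet's purchases as informed policies do (Theorem 1). For a single workload, we bound the tail of its misses by the informed tails at nearby workloads. No regularity is assumed, and the constants do not depend on the horizon or the number of machine types.

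**Optimal Regret for General Packing:** Suppose that requests are smooth and non-degenerate in every state, and that all budgets bind. Then a pacing policy, which solves one linear program on recent data and is told one regularity constant, matches the optimal informed regret up to a constant factor and an additive constant (Theorem 2). This result concerns the actual objective and involves no averaging over budgets. It also identifies the order of the optimal regret for every such process.

**Limits:** Reversibility cannot be dropped from either theorem. The nearby workloads cannot be dropped from the first, nor regularity from the second (Theorem 3).

Sections 2 and 3 give the problems and the model. Section 4 states the policies and results. The proofs are in Sections 5 and 6 and the Appendix.

### 1.2. Summary of Related Work

**Allocation from Data:** Sample-based guarantees go back to Azar et al. (2014), and Kaplan et al. (2020) study a random-split model like that of Amjad et al. Faw et al. (2026) obtain nearly optimal worst-case guarantees for packing from a single sample or a random subsample. These models rely on independence or on uniformly random sampling. For smooth i.i.d. requests the optimal regret is of order log T (Lueker 1998, Li and Ye 2022, Bray 2019). The last two papers also allow non-binding budgets, which we do not.

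**Correlated Inputs:** Balseiro et al. (2023) give a model-free policy with regret $\tilde O(\sqrt T)$ for ergodic inputs, with bounds that depend on the mixing rate. Shen (2022) treats regenerative inputs. Ciocan and Farias (2012) obtain a constant fraction of the optimal *value* under Gaussian demand processes. Jiang (2023) and Cetin et al. (2025) handle Markovian and general correlations, given the model or a simulator. We know of no earlier model-free policy whose *loss* is within a constant factor of the informed optimum for each process in a class with unrestricted mixing times.

**Methodology:** The principle that an independent copy of an outcome predicts it nearly as well as the Bayes rule is familiar from Cover and Hart (1967). Aldous and Vazirani (1995) studied learning from a Markov trajectory. Correcting prices in proportion to the budget error is a standard control (see, e.g., Jasin 2014). Our dual convergence lemma and regret identity adapt those of Li and Ye (2022) and Bray (2019). The new part of our analysis is the lower bound on informed policies, in Lemmas 1 and 5.

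## 2. Problem Formulation

The horizon consists of periods $1,\dots,T$, and $T$ is even throughout. Earlier periods provide the history. Decisions are irrevocable.

**K-Choice Purchasing:** Period $t$ reveals a vector $X_t$ of $M$ prices, one per machine type. The buyer must select exactly $K$ of the $MT$ prices. A *workload* is any $K\in\{1,\dots,MT\}$. Ties are broken by independent uniform labels, which we regard as part of $X_t$.

The *misses* of a policy are the number of the $K$ lowest prices that it fails to select. This equals $K(1-Z)$, where $Z$ is the performance ratio of Amjad et al. Its *overpayment* is its total cost minus the sum of the $K$ lowest prices.

**General Packing:** There are $d$ resources, with budget vector $\rho T$. Period $t$ reveals a request $X_t=(r_t,q_t)$ with reward $r_t\in[0,1]$ and consumption $q_t\in[0,1]^d$. The prophet obtains

$$\mathrm{OPT}=\max\Big\{\sum_{t=1}^T r_ty_t:\ \sum_{t=1}^Tq_ty_t\le\rho T,\ y\in\{0,1\}^T\Big\}.$$

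An online policy must satisfy the same constraints. Its *regret* is $\mathsf E[\mathrm{OPT}-\sum_t r_ty_t]$.

We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathsf E|Y|^2)^{1/2}$. For $k\in\mathbb Z$, let $I_k$ be the block of periods $t$ with $(k-1)T/2<t\le kT/2$. The horizon is $I_1\cup I_2$.

## 3. Modeling Prices with Reversible Processes

**Definition 1 (Reversible Model).** *Let $(S_u)_{u\in\mathbb R}$ be a stationary Markov process on a standard Borel space, with the same law as $(S_{-u})_{u\in\mathbb R}$. Period $t$ occupies the time interval $(t-1,t]$, and its data are*

$$X_t=F(S_{t-1/2},U_t).$$

*Here $F$ is measurable, and the $U_t$ are i.i.d. and independent of $S$.*

A constant state gives i.i.d. data and mixtures of i.i.d. data. Other admissible states include stationary birth–death queues and Erlang loss networks (Kelly 1979), which are natural descriptions of a provider's occupancy. Ornstein–Uhlenbeck processes also qualify, and give positively correlated AR(1) prices. Countably many independent reversible processes form a reversible state, which allows long memory. The coordinates of $X_t$ may be arbitrarily dependent. Trends and deterministic seasonal cycles are not covered.

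**Definition 2 (Informed Policy).** *Let $\mathcal F_t$ be generated by $(S_u)_{u\le t}$, $(X_s)_{s\le t}$ and an independent random seed. A feasible policy is informed if its decision in period $t$ is $\mathcal F_t$-measurable. It may depend on $F$ and on the law of $(S,U)$.*

Put $W_t=(S_{t-1/2},X_t)$. Conditional on $S_t$, two facts hold for every integer $t$:

- **Markov property.** The future $(W_{t+1},W_{t+2},\dots)$ is independent of $\mathcal F_t$.
- **Mirror property.** The reversed past $(W_t,W_{t-1},\dots)$ is an independent copy of that future.

## 4. The Policies and Their Performance

### 4.1. Performance of the Fixed Threshold Policy

The first policy is that of Amjad et al., with $T$ periods of history and the threshold rank set to exactly $K$.

> **Fixed Threshold Policy**
>
> 1. Let $\gamma$ be the $K$-th lowest price in the $T$ periods preceding the horizon.
> 2. Buy every price that is at most $\gamma$, lowest first within a period, until $K$ have been bought.
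> 3. Whenever later periods could not otherwise cover the remaining workload, buy just enough of the next lowest current prices.

**Theorem 1.** *Consider K-choice purchasing in any reversible model. Let $L_K$ be the misses of the fixed threshold policy. For each workload $J$, let $L^*_J$ be the misses of an arbitrary informed policy for that workload.*

*a. For every workload $K$ and integer $x\ge0$,*

$$\mathsf P(L_K>24x+2)\ \le\ 18\max_{J:\,|J-K|\le24x+2}\mathsf P(L_J^*>x).$$

*b. For every workload $K_0$,*

$$\sum_{K=1}^{K_0}\mathsf E[L_K]\ \le\ 96\sum_{J=1}^{\min(2K_0,\,MT)}\mathsf E[L^*_J].$$

Three points are worth noting.

1. **Every Process:** Taking $K_0=MT$ compares the two average losses directly. This holds whether the market is easy or hard, and the policy need not know which.
2. **Adaptivity:** The informed policy may revise its bid in every period using the hidden state. In the sense of the theorem, this gains only a constant factor over one standing bid.
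3. **Reordering:** Our bound on $L_K$ uses only the number of prices below $\gamma$. It survives if an adversary reorders the periods shown to the threshold policy.

The intuition is as follows. At mid-horizon, an informed policy has committed to a number of purchases. It can be accurate only if the prophet's count in the first half barely depends on the second half. Given the state, the two halves are independent copies of each other. Among three such copies, every pair of counts must then sum to about $K$, which forces each to be about $K/2$. So informed accuracy implies that adjacent blocks have nearly the same quantiles, and that is all a historical threshold needs.

### 4.2. Performance of the Pacing Policy

For a state $s$ and a vector $p\in\mathbb R^d$ of resource prices, define the mean demand

$$g(s,p)=\mathsf E\big[q_t\mathbf 1(r_t>p\cdot q_t)\mid S_{t-1/2}=s\big].$$

**Assumption 1.** *There are $\alpha,\beta,\varepsilon>0$ and a convex set $\mathcal P\subseteq\mathbb R_+^d$ such that:*

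1. *Given the state and $q_t$, the reward $r_t$ has a density bounded by $\beta$.*
2. *For all states $s$ and all $p,p'\in\mathcal P$, we have $(g(s,p)-g(s,p'))\cdot(p'-p)\ge\alpha|p-p'|^2$.*
3. *For every distribution $\mu$ on states, the equation $\int g(s,p)\,\mu(ds)=\rho$ has a solution whose closed $\varepsilon$-ball lies in $\mathcal P$.*

These are state-by-state versions of the usual smoothness and non-degeneracy conditions. The third makes every budget binding. None of them restricts the dynamics of the state.

For a block of periods $I$, the dual of its linear program has objective

$$Q_I(p)=|I|\,\rho\cdot p+\sum_{t\in I}(r_t-p\cdot q_t)^+.$$

Let $\hat p_I$ minimize $Q_I$ over $\mathbb R^d_+$. Let $b_n$ be the budget remaining when $n$ periods remain, so that $b_T=\rho T$ and $b_0$ is the final leftover.

> **Pacing Policy**
>
> 1. Compute $\hat p=\hat p_{I_0}$ from the $T/2$ periods preceding the horizon. Set $G=4/\alpha$.
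> 2. In period $t$, with $n=T-t+1$, post the prices $p_t=\hat p-G\,(b_n/n-\rho)$.
> 3. Accept the request if $r_t>p_t\cdot q_t$ and $q_t\le b_n$.

To state the guarantee, write $g_t(p)=g(S_{t-1/2},p)$. Let $p_I$ be the unique point of $\mathcal P$ with $\sum_{t\in I}g_t(p_I)=|I|\rho$, and put $p^*=p_{I_1\cup I_2}$. Define

$$\bar A_n=\sum_{t=T-n+1}^{T}g_t(p^*),\qquad z_n=\frac{\bar A_n}{n}-\rho,$$

$$\Phi=\log T+T\,\|p^*-p_{I_0}\|^2+\sum_{n=1}^T\|z_n\|^2 .$$

The three terms of $\Phi$ measure sampling noise, the drift of the clearing price between windows, and the imbalance of demand before the deadline.

**Theorem 2.** *Consider packing in any reversible model satisfying Assumption 1. Let $R$ be the regret of the pacing policy, and let $R^*$ be the infimum of the regret over informed policies. There are constants $C_1,C_2$, depending only on $(d,\alpha,\beta,\varepsilon)$, such that*

$$R^*\ \le\ R\ \le\ C_1\Phi\ \le\ C_2\,(R^*+1).$$

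The theorem has several consequences.

1. **The Optimal Regret:** The quantity $R^*+1$ has the same order as $\Phi$, which involves no dynamic program. Since $\Phi\ge\log T$, the additive 1 can be dropped, at the cost of doubling $C_2$, once $T$ exceeds a constant.

2. **Overpayment in the Cloud Problem:** Let $M=1$, and suppose the price has a conditional density between $\alpha$ and $\beta$ on $[0,1]$. Take $q_t=1$, let $r_t$ be one minus the price, and set $\rho=K/T$. Assumption 1 holds with $\mathcal P=[0,1]$ whenever $\beta\varepsilon\le K/T\le1-\beta\varepsilon$. Forced purchases at the deadline only add reward. So Theorem 2 compares expected overpayments for each such $K$.

3. **Explicit Rates:** Suppose $\mathrm{Cov}(f(S_0),f(S_u))\le e^{-u/\tau}\mathrm{Var}f(S_0)$ for all bounded $f$ and $u\ge0$, where $\tau\ge1$. Let $p_\infty$ clear the stationary distribution. Then $\|\sum_{t\in I}(g_t(p_\infty)-\rho)\|^2=O(\tau|I|)$. Assumption 1 gives $\|p_I-p_\infty\|^2=O(\tau/|I|)$ and $\|z_n\|^2=O(\tau/n)$. Hence $R=O(\tau\log T)$, although the policy does not know $\tau$.

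### 4.3. Limits

**Theorem 3.** *There is a universal $c>0$ such that, for every sufficiently large $T$ divisible by 8, the following K-choice instances exist.*

*a. An instance as in Definition 1, except that $S$ is not reversible, with $M=1$ and conditional price densities between $1/2$ and $3/2$ on $[0,1]$. For every workload, some informed policy has expected misses and overpayment at most $\sqrt T/2$. At $K=T/2$, both are at least $cT$ for every policy that observes only prices.*

*b. A reversible instance with $M=2$ and $K=T$. An informed policy has no misses, but $\mathsf E[L_K]\ge cT$.*

*c. A reversible instance with $M=1$, $K=T/2$ and prices in $\{0,\frac12,1\}$. An informed policy never overpays. Every policy that observes only prices, with $T$ periods of history, has expected overpayment at least $cT$.*

The proof is in Appendix A.

## 5. Proof of Theorem 1

The first lemma is the three-copy argument. We use it again in Section 6.

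**Lemma 1.** *Let $\Lambda_1,\Lambda_2$ be conditionally i.i.d. given a random element $S$. Let $a$ be an $\mathbb R^d$-valued function such that $a(\Lambda_1,\Lambda_2)+a(\Lambda_2,\Lambda_1)$ almost surely equals a constant $b$. Let $\xi$ be a random vector such that $(\xi,\Lambda_1)$ is conditionally independent of $\Lambda_2$ given $S$. Put*

$$e=\xi-a(\Lambda_1,\Lambda_2),\qquad D=a(\Lambda_1,\Lambda_2)-a(\Lambda_2,\Lambda_1).$$

*Then $D$ has a symmetric law, and for all $x\geq 0$,*

$$\mathsf P(|D|>6x)\le6\,\mathsf P(|e|>x),\qquad \mathsf E|D|\le6\,\mathsf E|e|,\qquad\|D\|\le6\|e\|.$$

*Proof.* Swapping $\Lambda_1$ and $\Lambda_2$ shows symmetry. Given $S$, draw three independent copies $(\xi_i,\Lambda_i)$ of $(\xi,\Lambda_1)$. For $i\ne j$, put $a_{ij}=a(\Lambda_i,\Lambda_j)$ and $e_{ij}=\xi_i-a_{ij}$. Each $e_{ij}$ has the law of $e$, and $a_{12}-a_{21}$ has the law of $D$.

Since $e_{ij}+e_{ji}=\xi_i+\xi_j-b$, we have

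$$a_{12}-a_{21}=(\xi_1-\xi_2)-e_{12}+e_{21}=(e_{13}+e_{31})-(e_{23}+e_{32})-e_{12}+e_{21}.$$

The claims follow from the union bound and the triangle inequality. ∎

**Informed Accuracy Forces an Even Split.** Let $N_k(\theta)$ count the prices in $I_k$ that are at most $\theta$. Let $\gamma_k(J)$ be the $J$-th lowest price in $I_k\cup I_{k+1}$. Define $D_k(J)$ by

$$N_k(\gamma_k(J))=\frac{J+D_k(J)}2,\qquad N_{k+1}(\gamma_k(J))=\frac{J-D_k(J)}2.\tag{1}$$

By stationarity, $D_k(J)$ has the law of $D(J):=D_1(J)$.

Apply Lemma 1 with $S=S_{T/2}$, $\Lambda_1=(W_{T/2},\dots,W_1)$ and $\Lambda_2=(W_{T/2+1},\dots,W_T)$. Let $a$ count how many of the $J$ lowest prices lie in its first argument. Let $\xi$ be the number of informed purchases in $I_1$. The Markov and mirror properties give the hypotheses.

The informed policy buys $|e|$ fewer prices than the prophet in one of the two halves, so $|e|\le L_J^*$. Thus $D(J)$ is symmetric, and

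$$\mathsf P(|D(J)|>6x)\le6\,\mathsf P(L_J^*>x),\qquad\mathsf E|D(J)|\le6\,\mathsf E[L_J^*].\tag{2}$$

**Even Splits Carry the Threshold Forward.** The policy's threshold is $\gamma=\gamma_{-1}(K)$. Let $Y=N_1(\gamma)+N_2(\gamma)$. The policy either buys all $Y$ of these prices or buys only such prices. Hence $L_K\le|Y-K|$, as Amjad et al. observed.

Fix an integer $j\ge0$ and put $w=2j+1$. If $D_k(J)\ge-j$ and $D_{k+1}(J+w)\ge-j$, then (1) gives

$$N_{k+1}(\gamma_k(J))\le\frac{J+j}2<\frac{J+w-j}2\le N_{k+1}(\gamma_{k+1}(J+w)).$$

Therefore $\gamma_k(J)<\gamma_{k+1}(J+w)$.

Applying this twice, if $D_{-1}(K)$, $D_0(K+w)$ and $D_1(K+2w)$ are all at least $-j$, then $\gamma<\gamma_1(K+2w)$, and so $Y<K+2w$. In the same way, if $D_{-1}(K)$, $D_0(K-w)$ and $D_1(K-2w)$ are all at most $j$, then $\gamma>\gamma_1(K-2w)$, and so $Y\ge K-2w$. The first bound on $Y$ is automatic when $K+2w>MT$, and the second when $K-2w<1$.

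By symmetry of $D$,

$$\mathsf P(L_K>4j+2)\le\frac12\sum_{\pm}\sum_{i=0}^2\mathsf P\big(|D(K\pm iw)|>j\big),\tag{3}$$

where terms whose argument is not a workload are omitted. Taking $j=6x$ and using (2) proves part (a).

For part (b), note that

$$\mathsf E[L_K]\le2+4\sum_{j\ge0}\mathsf P(L_K>4j+2).$$

Since $L_K\le K$, only terms with $2w<K$ matter. For these terms and $K\le K_0$, every argument in (3) is at most $J_0=\min(2K_0,MT)$. For fixed $j$, $i$ and sign, the map $K\mapsto K\pm iw$ is injective. Summing (3) therefore gives

$$\sum_{K\le K_0}\mathsf E[L_K]\le2K_0+12\sum_{J\le J_0}\mathsf E|D(J)|.$$

By (1), $|D(J)|\ge1$ for odd $J$, so the last sum is at least $K_0/2$. The right side is thus at most $16\sum_{J\le J_0}\mathsf E|D(J)|$, and (2) completes the proof. ∎

## 6. Proof of Theorem 2

In this section, $C$ and the constants implicit in $\lesssim$ depend only on $(d,\alpha,\beta,\varepsilon)$. The pacing policy is an informed policy, so $R^*\le R$. Lemmas 3 and 5 below give the other two inequalities.

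### 6.1. Preliminaries

Assumption 1 has the following elementary consequences.

- By condition 1, each $g_t$ is $\beta d$-Lipschitz on $\mathbb R^d$.
- Condition 2, applied to $p_I$ and to $p_I$ raised by $\varepsilon$ in one coordinate, shows that each coordinate of $g_t(p_I)$ is at least $\alpha\varepsilon$. Hence $\rho\in[\alpha\varepsilon,1]^d$.
- Each coordinate of $p_I$ is at least $\varepsilon$. Also $\rho\cdot p_I\le1$, since $p\cdot g_t(p)\le1$ for all $p$.
- We have $\rho\cdot\hat p_I\le1$, since $Q_I(0)\le|I|$. Thus $|p_I|,|\hat p_I|\le C$.

We use one standard maximal inequality for classes of bounded pseudodimension (Pollard 1990, Sections 4 and 7). If $(r_t,q_t)\in[0,1]^{1+d}$, $t\in I$, are independent, though not necessarily identically distributed, then

$$\mathsf E\sup_{p\in\mathbb R^d}\Big|\sum_{t\in I}\Big(q_t\mathbf 1(r_t>p\cdot q_t)-\mathsf E\big[q_t\mathbf 1(r_t>p\cdot q_t)\big]\Big)\Big|^2\le C_d\,|I|.\tag{4}$$

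**Lemma 2.** *For every block $I$, we have $\|\hat p_I-p_I\|^2\lesssim1/|I|$ and $\mathsf E[Q_I(p_I)-Q_I(\hat p_I)]\lesssim1$.*

*Proof.* Condition on the state path, which makes the requests independent. Let $n=|I|$, and let $\Xi^2$ be the supremum in (4), with $\Xi\ge0$. The convex function $Q_I$ has the subgradient

$$v(p)=n\rho-\sum_{t\in I}q_t\mathbf 1(r_t>p\cdot q_t).$$

We have $|v(p_I)|\le\Xi$. For a unit vector $u$ and $0\le s\le\varepsilon$, condition 2 gives $v(p_I+su)\cdot u\ge\alpha ns-\Xi$.

If $\Xi<\alpha n\varepsilon$, convexity yields $|\hat p_I-p_I|\le\Xi/(\alpha n)$. Otherwise $|\hat p_I-p_I|\le C\lesssim\Xi/n$. In both cases

$$Q_I(p_I)-Q_I(\hat p_I)\le|v(p_I)|\,|\hat p_I-p_I|\lesssim\Xi^2/n.$$

Now apply (4). ∎

Let $y_t^\circ=\mathbf 1(r_t>p^*\cdot q_t)$. For feasible decisions $y$, define

$$\ell(y)=Q_{I_1\cup I_2}(p^*)-\sum_{t=1}^Tr_ty_t=\sum_{t=1}^T|r_t-p^*\cdot q_t|\,\mathbf 1(y_t\ne y^\circ_t)+p^*\cdot b_0.\tag{5}$$

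By linear programming duality, $\min_{p\ge0}Q_{I_1\cup I_2}(p)$ is the fractional optimum. This exceeds OPT by at most $d$, because a basic solution has at most $d$ fractional coordinates. Lemma 2 therefore gives, for every policy,

$$\text{regret}\ \le\ \mathsf E[\ell(y)]\ \le\ \text{regret}+C.\tag{6}$$

### 6.2. The Regret of Pacing

**Lemma 3.** $R\lesssim\Phi$.

*Proof.* Condition on the state path and the history. This fixes $\eta=\hat p-p^*$ and all the $z_n$, and leaves the horizon's requests independent. We show that

$$\mathsf E[\ell(y)]\lesssim\log T+T|\eta|^2+\sum_{n=1}^T|z_n|^2.\tag{7}$$

The lemma then follows from (6) and Lemma 2.

If $|\eta|>\varepsilon/2$, then (7) follows from $\ell(y)\lesssim T$. So assume $|\eta|\le\varepsilon/2$.

Put $u_n=b_n/n-\rho$ and $\delta=\min\{\varepsilon/(2G),\,\alpha\varepsilon/2\}$. Let $\sigma$ be the largest $n\le T$ for which $|u_n|>\delta$ or $n\le2/(\alpha\varepsilon)$. The event $\{n>\sigma\}$ is determined before period $t=T-n+1$. On this event $|p_t-p^*|\le\varepsilon$, so $p_t\in\mathcal P$. Each coordinate of $b_n$ is also at least $n\alpha\varepsilon/2\ge1$, so the budget check does not affect the decision.

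*Step 1: The loss is controlled by the pacing errors.* For $n>\sigma$, condition 1 bounds the conditional mean of the $t$-th term of (5) by

$$C|p_t-p^*|^2\lesssim|\eta|^2+|u_n|^2.$$

The last $\sigma$ periods contribute at most $C\sigma$. So does the leftover: either $\sigma=T$, or $|b_0|\le|b_{\sigma+1}|\lesssim\sigma$.

Suppose $\sigma>2/(\alpha\varepsilon)$, so that $|\sigma u_\sigma|>\delta\sigma$. The vector $nu_n$ changes by at most $\sqrt d$ per period and vanishes at $n=T$. Hence every integer $n$ with $\sigma<n\le\sigma+\delta\sigma/(2\sqrt d)$ satisfies $n\le T$ and $|u_n|\ge\delta/4$. In all cases, then, $\sigma\lesssim1+\sum_{n>\sigma}|u_n|^2$. We obtain

$$\mathsf E[\ell(y)]\lesssim1+T|\eta|^2+\mathsf E\sum_{n>\sigma}|u_n|^2.\tag{8}$$

*Step 2: The pacing errors contract.* Put $w_n=b_n-\bar A_n=n(u_n-z_n)$, so that $w_T=0$. Put $\zeta_n=\eta-Gz_n$. For $n>\sigma$, let

$$x=p_t-p^*=\zeta_n-Gw_n/n,\qquad\Delta=g_t(p_t)-g_t(p^*).$$

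We have $x\cdot\Delta\le-\alpha|x|^2$ and $|\Delta|\le\beta d|x|$. Also $|x|^2\ge\frac12G^2|w_n/n|^2-|\zeta_n|^2$. Since $\alpha G=4$,

$$-\frac{2\,w_n\cdot\Delta}n=\frac2G(x-\zeta_n)\cdot\Delta\le-\frac\alpha G|x|^2+C|\zeta_n|^2\le-2\Big|\frac{w_n}n\Big|^2+C|\zeta_n|^2 .$$

The increment $w_n-w_{n-1}=q_ty_t-g_t(p^*)$ has conditional mean $\Delta$ and squared norm at most $d$. The conditional mean of $|w_{n-1}|^2$ is therefore at most $(1-2/n)|w_n|^2+Cn|\zeta_n|^2+d$. Dividing by $n-1$ gives

$$\mathsf E\Big[\frac{|w_{n-1}|^2}{n-1}\,\Big|\,X_1,\dots,X_{t-1}\Big]\le\frac{|w_n|^2}n-\Big|\frac{w_n}n\Big|^2+C|\zeta_n|^2+\frac{2d}n.$$

Summing over $n>\sigma$ yields $\mathsf E\sum_{n>\sigma}|w_n/n|^2\lesssim\sum_n|\zeta_n|^2+\log T$. Since $u_n=w_n/n+z_n$, inequality (8) now gives (7). ∎

### 6.3. The Regret of Informed Policies

Fix any informed policy and put $V=1+\mathsf E[\ell(y)]$. By (6), it remains to show that $\Phi\lesssim V$.

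We first show that the policy's remaining budget must forecast the remaining demand. Let $f_n=b_n\wedge n$, with the minimum taken coordinatewise. This vector is $\mathcal F_{T-n}$-measurable. The next lemma does not use reversibility.

**Lemma 4.** *There is a nondecreasing function $h$ on $\{1,\dots,T\}$ such that*

$$\|f_n-\bar A_n\|\le h(n),\qquad\sum_{n=1}^T\frac{h(n)^2}{n^2}\lesssim V,\qquad h(T)^2\lesssim TV.$$

*Moreover, $\log T\lesssim V$.*

*Proof.* Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the entire state path. Put $\pi_t=\mathsf P(y_t\ne y_t^\circ\mid\mathcal G_{t-1})$. Given $\mathcal G_{t-1}$, the variable $|r_t-p^*\cdot q_t|$ has density at most $2\beta$. The $t$-th term of (5) thus has conditional mean at least

$$\int_0^\infty(\pi_t-2\beta s)^+\,ds=\frac{\pi_t^2}{4\beta}.$$

Hence $\sum_t\mathsf E[\pi_t^2]\lesssim V$. Since the coordinates of $p^*$ are at least $\varepsilon$, (5) also gives $\mathsf E|b_0|\lesssim V$.

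Let $m_n$ count the periods among the last $n$ in which $y_t\neq y_t^\circ$. Let $\Pi_n$ be the sum of $\pi_t$ over the last $n$ periods. Then $m_n-\Pi_n$ is a sum of martingale differences, with second moment at most $\mathsf E[\Pi_n]$. So

$$\|m_n\|^2\le2\|\Pi_n\|^2+2\,\mathsf E[\Pi_n]\le3\|\Pi_n\|^2+1.$$

Set $h(n)=\sqrt d\,\|m_n\|+\|b_0\wedge n\|$, which is nondecreasing. Hardy's inequality gives $\sum_n(\Pi_n/n)^2\le4\sum_t\pi_t^2$, and Cauchy–Schwarz gives $\Pi_T^2\le T\sum_t\pi_t^2$. For a scalar $x\ge0$, we have $\sum_n(x\wedge n)^2/n^2\le3x$ and $(x\wedge T)^2\le Tx$. These prove the two upper bounds on $h$.

Let $A_n=\sum_{t>T-n}q_ty_t^\circ$. Since $b_n=b_0+\sum_{t>T-n}q_ty_t$, we have $|f_n-A_n|\le\sqrt d\,m_n+|b_0\wedge n|$. Also $\bar A_n=\mathsf E[A_n\mid\mathcal G_{T-n}]$. By orthogonality,

$$\|f_n-\bar A_n\|^2+\|A_n-\bar A_n\|^2\le h(n)^2.\tag{9}$$

This gives the first claim.

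Given the state path, the first coordinate of $q_ty_t^\circ$ has mean at least $\alpha\varepsilon$. It also equals zero with probability at least $\alpha\varepsilon$. Indeed, lowering the first price by $\varepsilon$ raises that mean by at least $\alpha\varepsilon$, and the increase comes only from requests with $y^\circ_t=0$. Its variance is therefore at least $(\alpha\varepsilon)^3$.

By (9), $h(n)^2\ge(\alpha\varepsilon)^3n$. Dividing by $n^2$ and summing gives $\log T\lesssim V$. ∎

We now use reversibility to show that demand which can be forecast must also be balanced.

**Lemma 5.** $\Phi\lesssim V$.

*Proof.* Put $\kappa=\sqrt{V/T}$. Lemma 4 bounds the first term of $\Phi$.

*Step 1: Nearby blocks have nearly equal clearing prices.* Apply Lemma 1 with the same $S,\Lambda_1,\Lambda_2$ as in Section 5, and with

$$a(\Lambda_1,\Lambda_2)=\sum_{t\in I_1}g_t(p^*),\qquad b=\rho T,\qquad\xi=\rho T-f_{T/2}.$$

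The hypothesis on $a$ holds because $p^*$ is a symmetric function of the horizon's states. Here $e=\bar A_{T/2}-f_{T/2}$ and $D=-Tz_{T/2}$. Lemma 4 therefore gives $\|z_{T/2}\|\lesssim\kappa$.

The average of $g_t(p^*)$ is $\rho-z_{T/2}$ on $I_1$ and $\rho+z_{T/2}$ on $I_2$. Condition 2 thus gives $\alpha|p^*-p_{I_k}|\le|z_{T/2}|$ for $k=1,2$. Hence $\|p_{I_1}-p_{I_2}\|\lesssim\kappa$. By stationarity, the same holds for every pair of adjacent blocks. Therefore

$$\|p^*-p_{I_k}\|\lesssim\kappa\qquad(k=0,1,2,3).\tag{10}$$

The case $k=0$ bounds the second term of $\Phi$.

*Step 2: Each state in the horizon nearly determines $p^*$.* For an integer $0\le t\le T$, let

$$\nu_t=\mathsf E[p_{I_3}\mid S_t]=\mathsf E[p_{I_3}\mid\mathcal F_t].$$

Since $p_{I_0}$ is $\mathcal F_t$-measurable, $\|p_{I_3}-\nu_t\|\le\|p_{I_3}-p_{I_0}\|$. With (10), this gives

$$\|p^*-\nu_t\|\lesssim\kappa.\tag{11}$$

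*Step 3: Reflect at every scale.* Fix $1\le n\le T/2$ and put $t=T-n$. Define

$$B=\sum_{s=t+1}^{t+n}g_s(\nu_t),\qquad B'=\sum_{s=t-n+1}^{t}g_s(\nu_t).$$

Since $\nu_t$ is a function of $S_t$, the mirror property makes $B$ and $B'$ i.i.d. given $S_t$. The Markov property gives $\mathsf E[B\mid S_t]=\mathsf E[B\mid\mathcal F_t]$. Hence

$$\|B-B'\|^2=2\,\big\|B-\mathsf E[B\mid\mathcal F_t]\big\|^2\le2\,\|B-f_n\|^2 .$$

Replacing $\nu_t$ by $p^*$ turns $B$ into $\bar A_n$ and $B'$ into $\bar A_{2n}-\bar A_n$. By (11) and the Lipschitz bound, each moves by at most $Cn\kappa$ in norm. Thus

$$\|2\bar A_n-\bar A_{2n}\|\lesssim H(n):=h(n)+n\kappa.$$

Writing $\varphi(n)=\|\bar A_n-n\rho\|$ and $\varphi(0)=0$, we obtain

$$2\varphi(n)\le\varphi(2n)+CH(n)\qquad(1\le n\le T/2).\tag{12}$$

By Lemma 4, $H$ is nondecreasing, $H(T)\lesssim T\kappa$, and $\sum_{n\le T}H(n)^2/n^2\lesssim V$.

*Step 4: Sum over scales.* The terms $g_t(p^*)-\rho$, $1\le t\le T$, sum to zero, and their joint law is invariant under time reversal. Hence $\varphi(n)=\varphi(T-n)$. The maximum of $\varphi$ is therefore attained at some $n\le T/2$, and (12) gives

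$$\max_n\varphi(n)\le CH(T)\lesssim T\kappa.$$

Now divide (12) by $2n$ and iterate until the argument exceeds $T/2$. For every $1\le n\le T$,

$$\|z_n\|=\frac{\varphi(n)}n\lesssim\kappa+\sum_{i\ge0:\ 2^in\le T/2}\frac{H(2^in)}{2^in}.$$

If $2^in\le T/2$, each of the $2^i$ integers $m\in[2^in,2^i(n+1))$ satisfies $m\le T$ and $H(2^in)/(2^in)\le2H(m)/m$. For fixed $i$, these intervals are disjoint. So

$$\sum_{n:\ 2^in\le T/2}\Big(\frac{H(2^in)}{2^in}\Big)^2\le\frac4{2^{i}}\sum_{m\le T}\frac{H(m)^2}{m^2}\lesssim2^{-i}V.$$

Minkowski's inequality now gives

$$\Big(\sum_{n=1}^T\|z_n\|^2\Big)^{1/2}\lesssim\kappa\sqrt T+\sum_{i\ge0}2^{-i/2}\sqrt V\lesssim\sqrt V.$$

This bounds the third term of $\Phi$, proving the lemma and Theorem 2. ∎

## 7. Conclusion

In a reversible market, an informed policy can track the prophet only when adjacent stretches of time look alike. In that case recent history already carries the needed information. This makes a historical threshold constant-factor optimal for misses, summed over workloads. Under Assumption 1, it makes pacing constant-factor optimal for regret, up to an additive constant.

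Three questions remain open.

1. **A single workload.** Theorem 3(b) rules out the fixed threshold policy. Can an adaptive model-free policy match the informed misses at every individual $K$?
2. **Weaker regularity.** Does Theorem 2 extend to budgets that bind in some states and not in others?
3. **Approximate reversibility.** How does the value of a model grow with the time asymmetry of the market?

## A. Proof of Theorem 3

**Part (a).** Cut time into epochs of length $T/4$, with a uniformly random phase. Give each epoch an independent fair sign $s$. During an epoch with sign $s$, prices have distribution function $x+sx(1-x)/2$ on $[0,1]$, whose density lies in $[1/2,3/2]$. Let $S_u$ be the entire schedule of signs, shifted by $u$. This is a stationary Markov process.

An informed policy knows the distribution function $F_t$ of each period. It can use the threshold $\theta$ that solves $\sum_{t=1}^TF_t(\theta)=K$. If $Y$ prices fall below $\theta$, its expected misses are at most $\mathsf E|Y-K|\le\sqrt T/2$. Overpayment never exceeds misses when prices lie in $[0,1]$.

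Now let $K=T/2$, so that $\theta\in[1/3,2/3]$. Consider a policy that observes only prices, viewed as a packing policy as in Section 4.2. The second half of the horizon contains a complete epoch. Condition on the phase, all other signs, the seed, and the prices through period $T/2$. This fixes $f_{T/2}$ and leaves that epoch's sign fair.

Flipping the sign changes $\sum_tF_t(\theta)$ by $(T/4)\theta(1-\theta)\ge T/18$. It therefore moves the clearing threshold by at least $1/27$. In turn, this moves

$$\bar A_{T/2}=K-\sum_{t\in I_1}F_t(\theta)$$

by at least $T/108$. Thus $\|f_{T/2}-\bar A_{T/2}\|\ge T/216$.

Lemma 4 and (6) do not use reversibility. They show that the expected overpayment is at least $c'T-C$ for universal constants $c',C>0$. The expected misses are at least as large.

**Part (b).** Let the state be a stationary process on $\{0,1\}$ that flips at rate $1/T$. Machine 1 costs the state plus independent uniform noise on $(0,1)$. Machine 2 costs 2 plus such noise. For $K=T$, always buying machine 1 has no misses.

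With probability $e^{-2}/8$, the state is 0 at time $-T$, and its only flip in $[-T,T]$ occurs in $(0,T/4)$. On this event $\gamma<1$, so at most $T/4$ prices in the horizon fall below the threshold. The policy must make at least $3T/4$ forced purchases at the end. At least $\lfloor3T/8\rfloor$ of them are of machine 2, and each of these causes a miss.

**Part (c).** Let $s_u$ be the flipping process of part (b), and let $v$ be an independent fair bit that never changes. The state is $(v,s_u)$, and the price is $(v+s_u)/2$. An informed policy knows which two price levels can occur. It buys at the lower level whenever possible and at the higher level only when forced, so it never overpays.

With probability $e^{-2}/16$, the price is $1/2$ at time $-T$, and the only flip in $[-T,T]$ occurs in $(T/2,5T/8)$. After this flip the price equals $v$. On this event, let $x$ be the number of first-half purchases of a policy that observes only prices. The bit $v$ is still fair and is independent of $x$.

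If $v=0$, the overpayment is at least $(x-T/8)/2$. If $v=1$, it is at least $(3T/8-x)/2$. The average of these two bounds is $T/16$. ∎
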